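\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{problemdefinition}{Problem Definition}

\newcommand{\CC}{\mathcal C}
\newcommand{\DD}{\mathcal D}
\newcommand{\HH}{\mathcal H}
\newcommand{\PP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ext}{\operatorname{ext}}

\title{From Recognizing to Eliciting:\\ Downward Closed Families of Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient algorithms for eliciting restricted preferences by comparison queries have been designed one domain at a time. We give an algorithm that needs only a recognition oracle. Let $\HH$ be any family of rankings of subsets of $m$ candidates that is closed under deleting a candidate. Its \emph{split entropy} $\Lambda$ is the largest sum of the information-theoretic bounds for sorting polylogarithmically many disjoint sets of candidates within $\HH$. Our randomized polynomial-time algorithm is always correct, and it elicits any complete ranking in $\HH$ with $\Lambda+O(m\log(2+\Lambda/m))$ expected comparisons. In particular, if every set of $t$ candidates has at most $c^t$ rankings in $\HH$, then $m\log c+O(m\log\log 4c)$ expected comparisons suffice. The constants are absolute, and $\HH$ need not be symmetric, defined by small forbidden patterns, or of bounded VC-dimension. We deduce two reductions from eliciting a profile to recognizing it. One uses random access and an oracle for incomplete profiles. The other uses a random arrival order and a recognition algorithm that returns a short, checkable certificate. Finally, we prove that $\Lambda$ cannot be replaced by $\log|\HH|$: an always correct algorithm with polynomially many oracle calls needs $\Omega(m\log\log m)$ comparisons on some family of size $2^{O(m)}$.
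\end{abstract}

\section{Introduction}

Before the preferences of $n$ voters over $m$ candidates can be aggregated, they have to be collected. If each question asks one voter to compare two candidates, then unrestricted preferences require $\Theta(m\log m)$ questions per voter. Domain restrictions, which entered social choice theory as a way of avoiding majority cycles, also reduce this cost. In a large electorate, $O(m)$ comparisons per voter suffice for single-peaked profiles~\cite{Con09}, for single-crossing profiles~\cite{DM16b}, and for weakly single-crossing profiles on trees~\cite{Dey16}.

If running time is ignored, such savings have a common explanation. Fredman~\cite{Fre76} proved that every set $\Gamma$ of rankings can be sorted by a decision tree of depth at most $\log|\Gamma|+2m$, while depth $\log|\Gamma|$ is necessary. However, his procedure counts the members of $\Gamma$ that agree with the answers received so far, and this is intractable in general. The efficient algorithms above rely instead on an axis, an order of the voters, or a tree, and a new domain calls for a new algorithm.

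\subsection{Motivation and Contribution}

Dey~\cite{Dey16} asks three things of a domain: it should be downward closed, efficiently recognizable, and efficiently elicitable. He establishes all three for weakly single-crossing profiles on trees, and his elicitation algorithm reuses the structure found by his recognition algorithm. We ask whether this connection holds in general. Do downward closedness and efficient recognition already give efficient elicitation with few queries?

We show that they do, when downward closedness is taken to allow the deletion of a single candidate from a vote. Let $\HH$ be a family of rankings of subsets of the candidates with this closure property, and let $Z(S)$ be the number of rankings of the set $S$ in $\HH$. Even with unlimited computation, sorting $S$ takes $\log Z(S)$ comparisons. The \emph{split entropy} of $\HH$ is
\[
 \Lambda=\max\sum_i\log Z(S_i),
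\]
where the maximum is over collections of polylogarithmically many disjoint sets $S_i$. Our main result is a randomized polynomial-time algorithm that, given a membership oracle for $\HH$, elicits any complete ranking in $\HH$ with
\[
 \Lambda+O\bigl(m\log(2+\Lambda/m)\bigr)
\]
expected comparisons [Theorem~\ref{thm:main}]. This is at most $(1+\varepsilon)\Lambda+O_\varepsilon(m)$ for every $\varepsilon>0$. Thus, if every subset can be sorted with $\rho$ comparisons per candidate by some decision tree, then $\rho+O(\log(2+\rho))$ comparisons per candidate suffice in polynomial time.

The algorithm does not count rankings, and it does not ask whether a partial ranking can be completed. It therefore applies to any system of ordering constraints of bounded arity, even when satisfying the system is $\mathsf{NP}$-hard. The same algorithm sorts linear extensions of a partial order, pattern-avoiding permutations, preferences single-peaked on a tree, and sums $X+Y$, which have previously been treated by separate methods [Corollary~\ref{cor:examples}].

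We then turn to profiles whose underlying structure is unknown. Suppose that this structure can be described with $B$ bits and allows at most $c^t$ rankings of any $t$ candidates. With random access and a recognition oracle for incomplete profiles, we elicit the profile with
\[
 mn\log c+O(mn\log\log 4c)+B\log^{O(1)}(mn)
\]
expected queries, for every number of voters [Theorem~\ref{thm:incomplete}]. If only complete profiles can be recognized, but recognition returns a checkable description of the structure, then the same cost per voter is achieved in a random arrival order, with an additional term that is polynomial in $B$ and $m$ [Theorem~\ref{thm:certificate}]. For an arbitrary arrival order, we give a bound that holds for every profile and depends on the small patterns occurring in it [Theorem~\ref{thm:sequential}].

The split entropy can exceed Fredman's bound. We prove that some loss is unavoidable. An always correct algorithm that makes $2^{o(m/\log m)}$ oracle calls needs $\Omega(m\log\log m)$ expected comparisons on some downward closed family of size $2^{O(m)}$, although this family has a decision tree of depth $O(m)$ [Theorem~\ref{thm:lower}].

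\section{Related Work}

Conitzer~\cite{Con09} studied comparison queries for single-peaked preferences. Dey and Misra treated preferences single-peaked on a known tree~\cite{DM16a} and single-crossing preferences~\cite{DM16b}. Dey~\cite{Dey16} obtained query complexity $O(mn+\min\{m^2,n\}m\log m)$ for weakly single-crossing profiles on trees. His notion of downward closedness concerns the deletion of whole votes. Lackner and Lackner~\cite{LL17} count profiles in domains that are also closed under deleting candidates. The survey~\cite{ELP22} covers both recognition and elicitation.

In the sorting literature, Fredman's bound has been attained efficiently, up to a constant factor, for particular kinds of sets $\Gamma$. Kahn and Kim~\cite{KK95} did so for the linear extensions of a partial order, and Cardinal et al.~\cite{CFJ13} achieved $(1+\varepsilon)\log|\Gamma|+O_\varepsilon(m)$ comparisons for that problem. Opler~\cite{Opl24} sorts pattern-avoiding sequences in linear time, Berendsohn~\cite{Ber25} treats antimatroids, and Lambert~\cite{Lam92} sorts $X+Y$ with a number of comparisons linear in the number of sums. In their own settings, the specialized algorithms have guarantees that ours lacks, such as determinism or optimal running time. We are not aware of an earlier result of this kind for an arbitrary family given by a recognition oracle.

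Our proof has precedents in learning theory and combinatorics. Daskalakis and Golowich~\cite{DG24} show that an oracle which only reports whether a labeled sample is realizable suffices for efficient learning, at a polynomial cost in sample size. They explore the consistent labelings by a random walk, and we also perturb a true sample at random. Lemma~\ref{lem:transfer} is a martingale form of Occam's razor~\cite{BEHW87}. The use of a small sample to confine all remaining elements to short lists is in the spirit of the hypergraph container method~\cite{BMS15,ST15}. We do not use a container theorem, and our constraints may have unbounded size.

\section{Preliminaries}

We write $[t]$ for $\{1,\ldots,t\}$, and $\log$ has base $2$. Let $\CC$ be a set of $m\ge2$ candidates. A \emph{preference} is a linear order on $\CC$, and a \emph{profile} is an $n$-tuple of preferences, one for each voter. A \emph{partial ranking} is a linear order on a subset of $\CC$, which may be all of $\CC$.

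\begin{definition}[Downward Closed Family]
A nonempty set $\HH$ of partial rankings is \emph{downward closed} if deleting a candidate from a member of $\HH$ always gives a member of $\HH$. For $S\subseteq\CC$, we denote by $Z(S)$ the number of linear orders on $S$ that belong to $\HH$.
\end{definition}

\begin{definition}[Split Entropy]
For $X\subseteq\CC$ and a positive integer $D$, let $\Lambda_D(X)$ be the maximum of $\sum_{i=1}^D\log Z(S_i)$ over pairwise disjoint, possibly empty, sets $S_1,\ldots,S_D\subseteq X$. The \emph{split entropy} of $\HH$ is
\[
 \Lambda(\HH)=\Lambda_{D(m)}(\CC),\qquad\text{where } D(m)=\lceil\log(m+1)\rceil^{26}.
\]
\end{definition}

We have not tried to optimize the exponent $26$ or any other constant. The definition immediately gives the following bound.

\begin{observation}\label{obs:growth}
Let $B\ge0$ and $c\ge1$. If $Z(S)\le2^Bc^{|S|}$ for every $S\subseteq\CC$, then $\Lambda(\HH)\le m\log c+B\cdot D(m)$.
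\end{observation}

\subsection{Problem Formulation}

A \emph{query} asks a voter which of two candidates she prefers. A \emph{recognition oracle} for $\HH$ takes a partial ranking and reports whether it belongs to $\HH$.

\begin{problemdefinition}[Elicitation from Recognition]
Given a recognition oracle for a downward closed family $\HH$ and query access to a preference $\pi\in\HH$, find $\pi$.
\end{problemdefinition}

Oracle calls do not involve the voter. They count towards the running time and not towards the number of queries. Our algorithms may draw uniformly random integers, and expectations are over these draws unless we say otherwise.

\subsection{Model of Input for Profiles}

We use the two access models of~\cite{DM16b,Dey16}. Under \emph{random access}, any voter may be queried at any time. Under \emph{sequential access}, the voters arrive one at a time and only the current voter may be queried. The arrival order is either arbitrary or uniformly random, as stated in each result. Random access can simulate a uniformly random arrival order.

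\section{Elicitation Algorithm for One Preference}

In this section, we prove our main theorem. The algorithm keeps a list of likely positions for every candidate that has not yet been sorted, and it repeatedly tries to shorten these lists. We will show that a set of candidates whose lists stay long must have large split entropy. That entropy pays for locating them by binary search.

The difficulty is that the oracle may accept every position of a new candidate. Suppose, for example, that $\HH$ consists of the rankings that agree with $\pi$ after at most $r$ candidates are deleted. One more candidate can be inserted anywhere into a correctly sorted sample. The oracle becomes informative only after we deliberately misplace about $r$ other candidates. We call such deliberately moved candidates \emph{ghosts}. In a general family, ghosts may also rule out the true positions of candidates that we have not examined. We control this effect by deleting many correctly positioned candidates for each ghost that we create.

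We assume that $m$ exceeds a suitable absolute constant, since otherwise merge sort suffices. In particular, $\lmax=\lceil\log(m+1)\rceil$ satisfies $\lmax\ge64$ and $m\ge2\lmax^{28}$. The algorithm works in \emph{levels} $\lambda=\lmax,\lmax-1,\ldots,64$.

At all times it holds a set of \emph{placed} candidates whose order in $\pi$ it knows. Early in level $\lambda$, it takes the gaps between consecutive placed candidates, including the two outer gaps, as the \emph{cells} of that level. These cells stay fixed when further candidates are placed. For a candidate $x$ that is unplaced when the cells are formed, let $c(x)$ be its cell under $\pi$, and let $w_\lambda(x)$ be the number of candidates in that cell. Neither is known to the algorithm. Let $W_\lambda$ be the sum of $w_\lambda(x)$ over all these candidates. Each of them receives a \emph{list} $L_\lambda(x)$ of at most $2^\lambda$ cells. A list is \emph{right} if it contains $c(x)$.

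A set $\Sigma$ of (candidate, cell) pairs is \emph{valid} if no candidate and no cell occurs twice in it, and ranking its candidates in the order of their cells gives a member of $\HH$. Validity is tested by one oracle call, and every subset of a valid set is valid. We define
\[
 A(\Sigma,x)=\{c\in L_\lambda(x):\ \Sigma\cup\{(x,c)\}\text{ is valid}\}.
\]
The parameters of level $\lambda$ are
\[
 b=\lambda^{10},\qquad K=\lambda^{15},\qquad \theta=2^{\lambda-1}/\lambda^7>1.
\]
Algorithm~\ref{alg:trial}, which we call a \emph{trial}, attempts to give candidates \emph{shortlists} of at most $\theta$ cells. It queries the voter only to place its sample. We describe later how a candidate is placed.

\begin{algorithm}[t]
\caption{A trial at level $\lambda$}\label{alg:trial}
\begin{algorithmic}[1]
\Require A set $X$ of $N\ge m/\lambda^3$ unplaced candidates
\State $t\gets\lfloor N/b\rfloor$
\State Draw a uniformly random sequence $x_1,\ldots,x_t$ of distinct members of $X$
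\State Place $x_1,\ldots,x_t$, thereby learning their cells
\State Mark each index in $[t]$ independently with probability $1/K$
\State $\Sigma\gets\{(x_i,c(x_i)):\ c(x_i)\ne c(x_j)\text{ for all }j<i\}$\label{line:init}
\For{$i=t$ down to $1$}
  \State Delete the pair of $x_i$ from $\Sigma$, if there is one, and set $\Sigma_i\gets\Sigma$
  \If{$i$ is marked and $|A(\Sigma_i,x_i)|>\theta$}
    \State Add $(x_i,c)$ to $\Sigma$ for a uniformly random $c\in A(\Sigma_i,x_i)$ \Comment{a ghost}
  \EndIf
\EndFor
\State Draw $i^*\in[t]$ uniformly at random
\State Give the shortlist $A(\Sigma_{i^*},x)$ to each unplaced $x\in X$ with $|A(\Sigma_{i^*},x)|\le\theta$
\State \Return the set $X'$ of unplaced members of $X$ that received no shortlist
\end{algorithmic}
\end{algorithm}

In the next three lemmas, we assume that $\pi\in\HH$ and condition on everything that precedes the trial. The set $\Sigma$ is valid at line~\ref{line:init}, because it represents a restriction of $\pi$, and it remains valid throughout. Our assumption on $m$ gives $N\ge2\lambda^{25}$. Hence $t\ge\lambda^{15}$ and $t\ge N/(2b)$.

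The ghosts in $\Sigma_i$ were chosen while $x_i$ could still be present in $\Sigma$, so $\Sigma_i$ depends on $x_i$. We first show that $x_i$ nevertheless behaves like a typical member of $X$.

\begin{lemma}\label{lem:transfer}
For every function $f(\Sigma,x)$ with values in $[0,1]$ that is fixed before the trial,
\[
 \left|\E\Bigl[\frac1N\sum_{x\in X}f(\Sigma_{i^*},x)\Bigr]
 -\E\Bigl[\frac1t\sum_{i=1}^t f(\Sigma_i,x_i)\Bigr]\right|\le2\lambda^{-7}.
\]
\end{lemma}

\begin{proof}
Condition on the set of marked indices and on the candidates at those indices. Let $s$ be the number of marks. A \emph{record} assigns to each marked index $j$ either a cell of $L_\lambda(x_j)$ or the symbol ``none''. The number of records is $R\le(2^\lambda+1)^s\le2^{2\lambda s}$.

For a record $g$, let $\Sigma_i^g$ consist of the pairs of line~\ref{line:init} whose index is smaller than $i$, together with the pairs $(x_j,g(j))$ for which $j>i$ is marked and $g(j)$ is a cell. Under our conditioning, $\Sigma_i^g$ is determined by $g$ and $x_1,\ldots,x_{i-1}$. The ghosts actually created define one record $g$ such that $\Sigma_i=\Sigma_i^g$ for all $i$.

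Fix a record $g$ and an unmarked index $i$, and put
\[
 \mu_i^g=\E[f(\Sigma_i^g,x_i)\mid x_1,\ldots,x_{i-1}].
\]
Here $x_i$ is uniform on a set obtained by removing at most $t$ candidates from $X$. Therefore
\begin{equation}\label{eq:mean}
 \Bigl|\mu_i^g-\frac1N\sum_{x\in X}f(\Sigma_i^g,x)\Bigr|\le\frac tN\le\frac1b.
\end{equation}
Let $Y_g$ be the sum of $f(\Sigma_i^g,x_i)-\mu_i^g$ over the unmarked indices. This is a sum of at most $t$ martingale differences, each confined to an interval of length $1$ given the past. Hoeffding's lemma gives $\E e^{uY_g}\le e^{u^2t/8}$ for all real $u$. By Jensen's inequality,
\[
 \E\max_g|Y_g|\le\min_{u>0}\Bigl(\frac{\ln(2R)}u+\frac{ut}8\Bigr)
 =\sqrt{\frac{t\ln(2R)}2}\le\sqrt{\frac t2+\lambda st}.
\]
Since this bounds the maximum, it also applies to the record that actually occurs.

We now remove the conditioning and use $\E s=t/K$. Each marked index contributes at most $1/t$ to the difference in the statement. Together with~\eqref{eq:mean} and the concavity of the square root, this bounds the difference by
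\[
 \frac1K+\frac1b+\sqrt{\frac1{2t}+\frac\lambda K}\le2\lambda^{-7}.\qedhere
\]
\end{proof}

We use this lemma twice. The first application shows that a trial rarely discards a true position.

\begin{lemma}\label{lem:errors}
The expected number of candidates $x\in X$ whose list is right but who receive a shortlist without $c(x)$ is at most $W_\lambda/b+2m/\lambda^7$.
\end{lemma}

\begin{proof}
Let $f(\Sigma,x)$ be the indicator of $c(x)\in L_\lambda(x)\setminus A(\Sigma,x)$. If $(x_i,c(x_i))$ was included at line~\ref{line:init}, then $\Sigma_i\cup\{(x_i,c(x_i))\}$ is the valid set held just before step $i$. In that case $f(\Sigma_i,x_i)=0$. So $f(\Sigma_i,x_i)=1$ only if $x_i$ shares its cell with some $x_j$ with $j<i$. Given $x_i=x$, this has probability at most
\[
 w_\lambda(x)\,\frac{i-1}{N-1}\le\frac{w_\lambda(x)}b.
\]
Thus $\E f(\Sigma_i,x_i)\le W_\lambda/(Nb)$. The claim follows from Lemma~\ref{lem:transfer} after multiplying by $N$.
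\end{proof}

The second application bounds the number of candidates that receive no shortlist. If this number is large, then the trial creates many ghosts, and their random positions exhibit many members of $\HH$.

\begin{lemma}\label{lem:progress}
We have $\lambda\,\E|X'|\le\Lambda_{\lambda^{25}}(X)+O(N\log\lambda)$.
\end{lemma}

\begin{proof}
Let $f(\Sigma,x)$ be the indicator of $|A(\Sigma,x)|>\theta$, and let $\beta=\frac1t\sum_i\E f(\Sigma_i,x_i)$. Let $G$ be the final value of $\Sigma$, which consists exactly of the ghosts. The mark of index $i$ is independent of $(\Sigma_i,x_i)$, so $\E|G|=\beta t/K$.

Let $M$ be the set of candidates at marked indices, let $s=|M|$, and let $Z^*(M)=\max_{S\subseteq M}Z(S)$. Condition on the sequence $x_1,\ldots,x_t$ and on the marks. The set $G$ determines all the random choices of cells, and each choice had more than $\theta$ options. Hence each outcome $G$ has probability at most $\theta^{-|G|}$. The conditional Shannon entropy of $G$ is therefore at least $\log\theta$ times the conditional expectation of $|G|$.

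On the other hand, $G$ is valid. It is determined by its set of candidates, its set of cells, and the member of $\HH$ that it represents. There are at most $m+1$ cells, so the number of possible outcomes is at most
\[
 2^s\Bigl(\frac{e(m+1)}s\Bigr)^sZ^*(M),
\]
which we read as $1$ when $s=0$. Entropy is at most the logarithm of the number of outcomes. Taking expectations, and using the concavity of $s\mapsto s\log(2e(m+1)/s)$, we obtain
\begin{equation}\label{eq:entropy}
 \frac{\beta t}K\log\theta\le\E\log Z^*(M)+\frac tK\log\frac{2e(m+1)K}t.
\end{equation}
The last logarithm is $O(\log\lambda)$, since $t\ge m/(2\lambda^{13})$.

To bound the first term, take a uniformly random ordering of $X$, cut its first $bt$ entries into $b$ groups of size $t$, and color each of these entries independently and uniformly with one of $K$ colors. The color classes within the groups are $bK=\lambda^{25}$ disjoint sets, each distributed as $M$. Consequently
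\[
 bK\cdot\E\log Z^*(M)\le\Lambda_{\lambda^{25}}(X).
\]
Multiplying~\eqref{eq:entropy} by $bK$ now gives $\beta\,bt\log\theta\le\Lambda_{\lambda^{25}}(X)+O(N\log\lambda)$. We have $\beta\le1$, $N-b\le bt\le N$, $b\lambda\le N$, and $\log\theta=\lambda-O(\log\lambda)$. Hence
\[
 \beta N\lambda\le\Lambda_{\lambda^{25}}(X)+O(N\log\lambda).
\]
Finally, Lemma~\ref{lem:transfer} gives $\E|X'|\le N(\beta+2\lambda^{-7})$.
\end{proof}

We now assemble the trials into Algorithm~\ref{alg:main}. The cells of level $\lambda$ refine those of level $\lambda+1$. A shortlist of level $\lambda+1$ has at most $2^\lambda/(\lambda+1)^7$ cells, so line~\ref{line:refine} produces at most $2^\lambda$ cells, as required.

\begin{algorithm}[t]
\caption{Eliciting one preference with a recognition oracle}\label{alg:main}
\begin{algorithmic}[1]
\For{$\lambda=\lmax$ down to $64$}
  \State Place each unplaced candidate independently with probability $\lambda^{-3}$\label{line:sample}
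  \State Form the cells of level $\lambda$
  \For{each unplaced candidate $x$}
    \If{$\lambda=\lmax$}
      \State $L_\lambda(x)\gets$ the set of all cells
    \Else
      \State From the shortlist of $x$, drop each cell that split into more than $(\lambda+1)^7$ cells
      \State $L_\lambda(x)\gets$ the cells of level $\lambda$ inside the remaining shortlisted cells\label{line:refine}
    \EndIf
  \EndFor
  \State $X\gets$ the set of unplaced candidates
  \State Draw $r$ uniformly from $\{0,\ldots,\lambda^3-1\}$
  \For{$j=1$ to $r$}
    \State If $|X|\ge m/\lambda^3$, run a trial on $X$ and set $X\gets X'$
  \EndFor
  \State $U_\lambda\gets X$, and place every member of $U_\lambda$
\EndFor
\State Place all remaining candidates and output the resulting order\label{line:last}
\end{algorithmic}
\end{algorithm}

It remains to say how a candidate $x$ is placed. If $x$ has no list yet, we use binary search among all placed candidates and set $\lambda(x)=\lmax$. Otherwise, let $\lambda(x)$ be the level of its latest list. We try the lists $L_\mu(x)$ for $\mu=\lambda(x),\lambda(x)+1,\ldots$ until we find one that is right. A binary search among the at most $2^{\mu+1}$ endpoints of the listed cells takes at most $\mu+2$ queries. It either identifies the cell of $x$ or shows that the list is not right. The list of level $\lmax$ is always right. Once we know a cell containing $x$, we finish by binary search among the placed candidates inside that cell.

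This procedure is correct whatever the oracle answers, and it always uses $O(\log^2m)$ queries. We next show that wrong lists and large cells add little to its total cost.

\begin{lemma}\label{lem:placing}
If $\pi\in\HH$, then the expected number of queries of Algorithm~\ref{alg:main} is at most
\[
 \E\sum_{x\in\CC}\bigl(\lambda(x)+5\log\lambda(x)\bigr)+O(m).
\]
\end{lemma}

\begin{proof}
Line~\ref{line:sample} at level $\mu$ selects candidates independently with probability $p=\mu^{-3}$. For a candidate that remains unplaced, the expected size of its cell is at most $1+2\sum_{j\ge1}(1-p)^j\le2/p$. Hence
\begin{equation}\label{eq:cells}
 \E W_\mu\le2\mu^3m.
\end{equation}

Say that $x$ is \emph{lost at level $\mu$} if $L_\mu(x)$ is right and $x$ then receives a list $L_{\mu-1}(x)$ that is not right. This can happen in two ways. Either its shortlist misses its cell, or its cell splits into more than $\mu^7$ cells. The second case implies $w_\mu(x)>\mu^7$. There are at most $\mu^3$ trials at level $\mu$. By Lemma~\ref{lem:errors} and~\eqref{eq:cells}, the expected number of candidates lost at this level is at most
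\begin{equation}\label{eq:lost}
 \mu^3\Bigl(\frac{\E W_\mu}{\mu^{10}}+\frac{2m}{\mu^7}\Bigr)+\frac{\E W_\mu}{\mu^7}\le\frac{6m}{\mu^4}.
\end{equation}

A candidate with no list costs at most $\lmax=\lambda(x)$ queries. For any other candidate $x$, let $\mu$ be the level of the first right list that we try. The search inside its cell costs at most
\[
 1+\log w_\mu(x)\le1+5\log\mu+w_\mu(x)/\mu^5
\]
queries. By~\eqref{eq:cells}, the terms $w_\mu(x)/\mu^5$ have expected total at most $\sum_\mu2m/\mu^2=O(m)$. If $\mu=\lambda(x)$, then the rest of the cost of $x$ is at most $\lambda(x)+5\log\lambda(x)+3$. Otherwise $x$ was lost at level $\mu$, and the rest of its cost is $O(\mu^2)$. By~\eqref{eq:lost}, these latter costs have expected total $\sum_\mu O(m/\mu^2)=O(m)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Given a recognition oracle for any downward closed family $\HH$, Algorithm~\ref{alg:main} runs in polynomial time and elicits every preference $\pi$ correctly with $O(m\log^2m)$ queries. If $\pi\in\HH$, then its expected number of queries is at most $F_m(\Lambda(\HH))$, where
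\[
 F_m(\Lambda)=\Lambda+Cm\log(2+\Lambda/m).
\]
\end{theorem}

\begin{proof}
Correctness and the worst-case bound follow from the placing procedure. There are $O(\log^4m)$ trials. Each of them makes $O(m^2)$ oracle calls and takes polynomial time.

Suppose that $\pi\in\HH$, and write $\Lambda=\Lambda(\HH)$. Fix a level $\lambda$. For the analysis, let its loop of trials continue for $\lambda^3$ iterations, giving sets $X_0\supseteq X_1\supseteq\cdots\supseteq X_{\lambda^3}$. Then $U_\lambda=X_r$, where $r$ is independent of these sets. By telescoping,
\[
 \E\bigl[|X_r|-|X_{r+1}|\bigr]\le m/\lambda^3.
\]
If $|X_r|\ge m/\lambda^3$, then Lemma~\ref{lem:progress} applies to the trial that produces $X_{r+1}$. Otherwise $\lambda|X_{r+1}|\le m/\lambda^2$. It follows that
\begin{equation}\label{eq:level}
 \lambda\,\E|U_\lambda|\le\E\,\Lambda_{\lambda^{25}}(U_\lambda)+O(\log\lambda)\,\E|U_\lambda|+\frac{2m}{\lambda^2}.
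\end{equation}

The sets $U_\lambda$ are pairwise disjoint, and $\sum_\lambda\lambda^{25}\le D(m)$. Hence $\sum_\lambda\Lambda_{\lambda^{25}}(U_\lambda)\le\Lambda$ in every execution. Put $u=\frac1m\sum_\lambda\lambda\,\E|U_\lambda|$. Since $\sum_\lambda\E|U_\lambda|\le m$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
 \sum_\lambda\E|U_\lambda|\log\lambda\le m\log(1+u).
\end{equation}
Summing~\eqref{eq:level} over the levels yields $u\le\Lambda/m+O(\log(2+u))$. This implies $u\le2\Lambda/m+O(1)$. Substituting back, we get
\begin{equation}\label{eq:u}
 u\le\Lambda/m+O\bigl(\log(2+\Lambda/m)\bigr).
\end{equation}

We finally evaluate the sum in Lemma~\ref{lem:placing}. By~\eqref{eq:jensen} and~\eqref{eq:u}, the members of the sets $U_\lambda$ contribute at most $\Lambda+O(m\log(2+\Lambda/m))$. At level $\lambda$, the expected number of candidates placed in line~\ref{line:sample} or inside a trial is at most $m/\lambda^3+\lambda^3m/b\le2m/\lambda^3$. Each of them has $\lambda(x)\le\lambda+1$, so over all levels they contribute $O(m)$. The candidates placed in line~\ref{line:last} have $\lambda(x)=64$ and also contribute $O(m)$.
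\end{proof}

To apply Theorem~\ref{thm:main}, one needs only a membership test and a counting bound. We illustrate this with five families. Specialized algorithms for (a), (b), (c) and for $X+Y$ appear in~\cite{CFJ13,Opl24,DM16a,Lam92}, respectively. We write $\alpha$ for the inverse Ackermann function.

\begin{corollary}\label{cor:examples}
In each of the following cases, Algorithm~\ref{alg:main} runs in polynomial time and makes at most the stated expected number of queries.
\begin{enumerate}
\item[(a)] The preference extends a given partial order $P$ with $\ext(P)$ linear extensions: $H+O(m\log(2+H/m))$, where $H=\log\ext(P)$.
\item[(b)] Relative to a given reference order, the preference avoids a fixed pattern with Stanley--Wilf limit $s\ge1$: $m\log s+O(m\log\log4s)$.
\item[(c)] The preference is single-peaked on a given tree with $\ell$ leaves: $m\log\ell+O(m\log\log4\ell)$.
\item[(d)] For a fixed $k\ge3$, one order is given for each set of $k$ candidates, and the preference contains none of these orders: $O(m)$ if $k=3$, and $O_k(m\,\alpha(m)^{k/2})$ in general.
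\item[(e)] The candidates are given points of $\mathbb Q^d$ with $d\le m/\log^{27}m$, and the preference is induced by a linear function without ties: $O(m)$. This includes sorting distinct sums $X+Y$ with $|X|=|Y|=\sqrt m$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let $\HH$ consist of the linear extensions of all induced suborders of $P$. The chain polytope of $P$ is the set of nonnegative vectors whose sum on every chain is at most $1$. Its volume is $\ext(P)/m!$~\cite{Sta86}. Consider a partition of $\CC$ into sets $S_i$ of sizes $m_i$. Scale the chain polytope of the order induced on $S_i$ by $m_i/m$. The product of these polytopes lies in the chain polytope of $P$. Hence
\[
 \frac{\ext(P)}{m!}\ge\prod_i\Bigl(\frac{m_i}m\Bigr)^{m_i}\frac{Z(S_i)}{m_i!}\ge m^{-m}\prod_iZ(S_i).
\]
Any disjoint sets extend to a partition by adding singletons, so $\Lambda(\HH)\le H+m\log e$.

(b) Let $\HH$ consist of the partial rankings that avoid the pattern. The numbers of avoiding permutations are supermultiplicative in the length~\cite{Arr99}, so $Z(S)\le s^{|S|}$.

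(c) Let $\HH$ consist of the partial rankings in which no candidate is ranked below two others between which it lies on the tree. The last candidate in such a ranking of $S$ is a leaf of the subtree spanned by $S$. This subtree has at most $\ell$ leaves, so induction gives $Z(S)\le\ell^{|S|}$.

(d) Let $\HH$ consist of the partial rankings that contain no forbidden order. Consider a set of linear orders on $t$ elements in which no $k$ elements appear in all $k!$ orders. Its size is $2^{O(t)}$ for $k=3$ by Raz's theorem~\cite{Raz00}, and $2^{O_k(t\alpha(t)^{k/2})}$ in general by the bounds of Cibulka and Kyn\v{c}l~\cite{CK12}.

(e) Let $\HH$ consist of the partial rankings induced by linear functions. Membership is decided by linear programming. The $\binom m2$ comparison hyperplanes cut $\mathbb R^d$ into at most $m^{2d}$ regions, so $Z(S)\le m^{2d}$.

Parts (b) to (e) now follow from Observation~\ref{obs:growth}.
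\end{proof}

Every correct algorithm needs $H$ expected queries on some input in part (a). Therefore the coefficient of $\Lambda$ in Theorem~\ref{thm:main} cannot be reduced.

\section{Elicitation Algorithms for Profiles and a Lower Bound}

In this section, the family containing the voters' preferences is not given in advance. We present three ways of handling this, which differ in the access model and in what is assumed about recognition. We then prove our lower bound.

An \emph{incomplete profile} is an $n$-tuple of partial rankings. A class $\DD$ of incomplete profiles is downward closed if it is closed under deleting one candidate from one voter's ranking. We identify an incomplete profile with a partial ranking of $[n]\times\CC$ that lists the entries of voter $1$ in her order, then those of voter $2$, and so on. This turns $\DD$ into a downward closed family on $mn$ elements and defines $\Lambda(\DD)$.

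\begin{theorem}\label{thm:incomplete}
Given random access and a recognition oracle for a downward closed class $\DD$ of incomplete profiles, every complete profile in $\DD$ can be elicited in polynomial time with at most $F_{mn}(\Lambda(\DD))$ expected queries.

In particular, suppose that there are $2^B$ families of partial rankings, each with at most $c^t$ rankings on every set of $t$ candidates, such that every member of $\DD$ takes all its rankings from one of these families. Then the expected number of queries is at most
\[
 mn\log c+O\bigl(mn\log\log4c+B\log^{26}(mn)\bigr).
\]
The algorithm does not need to know $B$, $c$, or the families.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} to $[n]\times\CC$. Comparing two entries of the same voter takes one query, and comparing entries of different voters takes none. Under the additional assumption, $Z(S)\le2^Bc^{|S|}$ for every $S\subseteq[n]\times\CC$. The second bound follows from Observation~\ref{obs:growth}, because the derivative of $F_{mn}$ is bounded by an absolute constant.
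\end{proof}

Deciding whether an incomplete profile can be completed within a domain is often hard~\cite{ELP22}. Theorem~\ref{thm:incomplete} does not require this, since $\DD$ may be any downward closed relaxation. For example, let $\DD$ consist of the incomplete profiles in which no three voters rank three candidates as $xyz$, $yzx$, and $zxy$. This class is recognized by inspection, and it contains every profile with the triad majority property of~\cite{Dey16}. Each of its members omits some order on every triple. So the theorem applies with $B=O(m^3)$ and, by Raz's theorem, with constant $c$.

Recognition algorithms for complete profiles usually return a witness, such as an axis or a tree. We next show that such an algorithm also suffices.

\begin{definition}[Certified Domain]
A \emph{certified domain} assigns a downward closed family $\HH_w$ to every certificate $w\in\{0,1\}^B$. A profile belongs to the domain if some $\HH_w$ contains all its preferences. We require two algorithms that run in time polynomial in $m$, $n$, and $B$. One tests whether a partial ranking belongs to a given $\HH_w$. The other finds a certificate for any complete profile in the domain.
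\end{definition}

Weakly single-crossing profiles on trees fit this framework. A certificate lists the at most $\binom m2+1$ preferences of the single-crossing tree closure computed in~\cite{Dey16}, and $\HH_w$ consists of their restrictions.

\begin{theorem}\label{thm:certificate}
Consider a certified domain with $\Lambda(\HH_w)\le\Lambda$ for every $w$. Suppose that the voters arrive sequentially in uniformly random order. Then every profile in the domain can be elicited in time polynomial in $m$, $n$, and $B$ with at most
\[
 nF_m(\Lambda)+O\bigl(mn+(B+\log m)\,m\log^3m\bigr)
\]
queries in expectation over the arrival order and the random choices of the algorithm.
\end{theorem}

\begin{proof}
Let $\varepsilon=1/\log^2(2m)$ and $g=\lceil(B+\ln(1/\varepsilon))/\varepsilon\rceil$. We elicit the first $\min\{g,n\}$ voters by merge sort and find a certificate $w$ for their preferences. We elicit every later voter by Theorem~\ref{thm:main} with the family $\HH_w$.

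If $n\le g$, the bound is immediate. Otherwise we argue as in~\cite{BEHW87}. A fixed family that omits the preferences of more than $\varepsilon n$ voters contains those of the first $g$ voters with probability at most $e^{-\varepsilon g}$. So the chosen certificate has this defect with probability at most $2^Be^{-\varepsilon g}\le\varepsilon$. The expected number of voters outside $\HH_w$ is therefore at most $2\varepsilon n$. They cost $O(m\log^2m)$ queries each, and hence $O(mn)$ in expectation altogether. Every other later voter costs at most $F_m(\Lambda)$ expected queries.
\end{proof}

For an arbitrary arrival order, the earlier voters can supply the oracle. Given a profile $\PP$ and $2\le k\le m$, let $\HH^k(\PP)$ consist of the partial rankings whose restriction to every set of at most $k$ candidates agrees with some preference in $\PP$. This family is downward closed.

\begin{theorem}\label{thm:sequential}
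For every fixed $k\ge2$, there is a randomized polynomial-time algorithm that elicits every profile $\PP$ on $m\ge k$ candidates, under sequential access in an arbitrary order, with at most
\[
 nF_m\bigl(\Lambda(\HH^k(\PP))\bigr)+O(m^{k+1}\log^2m)
\]
expected queries.
\end{theorem}

\begin{proof}
We elicit the first voter by merge sort. For each later voter, we apply Theorem~\ref{thm:main} to $\HH^k(\PP')$, where $\PP'$ is the profile of the earlier voters. Membership in this family is decidable in polynomial time, and its split entropy is at most that of $\HH^k(\PP)$. A preference outside $\HH^k(\PP')$ contains an ordered $k$-tuple that has not occurred before. This happens at most $m^k$ times, at a cost of $O(m\log^2m)$ queries each time.
\end{proof}

We finally show that recognition alone does not yield Fredman's bound. In the construction, longer partial rankings must agree with the voter more precisely. To obtain information at a given precision from the oracle, an algorithm must first pay for sorting many candidates to nearly that precision.

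\begin{theorem}\label{thm:lower}
Consider a randomized algorithm for Elicitation from Recognition that is always correct and makes $2^{o(m/\log m)}$ oracle calls. For every sufficiently large $m$, there are a downward closed family $\HH$ with $|\HH|=2^{O(m)}$ and a preference $\pi\in\HH$ on which it makes $\Omega(m\log\log m)$ expected queries.
\end{theorem}

\begin{proof}
Let $\ell=\lfloor\log m\rfloor$, $J=\lfloor\log\ell\rfloor$, and $I=\lceil J/2\rceil$. For $I\le j\le J$, put $t_j=m/2^j$ and $d_j=\ell-2^j$. For $I\le j<J$, put $e_j=d_{j+1}+2^{j-1}$, so that $d_{j+1}<e_j<d_j$.

Give the candidates independent, uniformly random, infinite bit strings, and let $\pi$ list them in lexicographic order. A ranking of $S$ belongs to $\HH$ if it satisfies both of the following conditions.
\begin{enumerate}
\item[(i)] For every $j$ with $I\le j\le J$ and $|S|\ge t_j$, its $d_j$-bit prefixes are in nondecreasing order.
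\item[(ii)] If $|S|\ge t_I$, it is a restriction of $\pi$.
\end{enumerate}
This family is downward closed and contains $\pi$.

We first bound its size. For $j>I$, the expected number of candidates with a given $d_j$-bit prefix lies between $2^{2^j}$ and $2^{2^j+1}$, and $2^j\ge\sqrt\ell$. By the Chernoff bound, with probability $1-o(m^{-2})$ all these numbers are at most $2^{2^j+2}$. In that event $Z(S)\le2^{(2^j+2)\cdot2t_j}\le2^{4m}$ whenever $j>I$ and $t_j\le|S|<2t_j$. Moreover, $Z(S)\le m^{t_J}=2^{O(m)}$ for $|S|<t_J$, and $Z(S)=1$ for $|S|\ge t_I$. Hence $|\HH|=2^{O(m)}$.

We may assume that the algorithm never repeats a query, so that it makes fewer than $m^2$ queries. We may also assume that it submits its output to the oracle before it halts. We simulate it, for at most its permitted number of oracle calls, while revealing the strings gradually.

To answer a query, we scan the two strings from the left until they differ, revealing bits as needed. We call the bits revealed in this way \emph{paid}. Each position with a new bit ends the scan with probability $1/2$. So a query reveals at most four paid bits in conditional expectation.

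Index $J$ is \emph{open} from the start, and the other indices are initially closed. After each query, we examine the closed indices in decreasing order. We open $j$ if at least $t_j/2$ candidates have at least $e_j$ revealed bits. When an index $j$ becomes open, including $J$ at the start, we reveal the first $d_j$ bits of every candidate for free. The simulation stops when $I$ opens. The condition for opening an index implies the condition for every larger index below $J$, so the indices open in decreasing order. Thus, when $j<J$ opens, at least $t_j/2$ candidates have paid bits in all the positions $d_{j+1}+1,\ldots,e_j$. These are at least $m/4$ bits, and the ranges of positions are disjoint for different $j$.

If the algorithm submits a ranking of $S$, and $|S|\ge t_j$ for some closed index $j$, then we answer ``no''. Every other oracle call can be answered correctly from the revealed bits. All simulated answers depend only on revealed bits, so the unrevealed bits remain independent and uniform.

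Consider a call answered ``no'' because of a closed index $j$. More than $t_j/2$ members of $S$ have fewer than $e_j$ revealed bits. Condition on their $e_j$-bit prefixes. Since $2^{e_j}\le t_j/4$, we can form at least $t_j/8$ disjoint pairs of them with equal prefixes. Independently for each pair, the next bits contradict the submitted order with probability $1/4$. So our answer is wrong with probability at most $(3/4)^{t_j/8}=2^{-\Omega(m/\log m)}$. By a union bound, with probability $1-o(m^{-2})$ all simulated answers are correct, and the simulation is an initial part of the real execution.

In that event index $I$ must open, since otherwise the correct output would be answered ``no''. The expected number of paid bits is therefore at least $(1-o(1))(J-I)m/4$. It follows that the simulation makes at least $(1-o(1))(J-I)m/16=\Omega(m\log\log m)$ expected queries. The two exceptional events have probability $o(m^{-2})$ and change this expectation by $o(1)$. Averaging over the strings gives the required $\HH$ and $\pi$.
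\end{proof}

For these families, $\Lambda_D(\CC)=O(Dm)$ for every $D$. Hence Theorem~\ref{thm:main} would be false if the split entropy were defined with $o(\log\log m)$ sets.

\section{Conclusion and Future Work}

We have shown that a recognition oracle for a downward closed family of partial rankings suffices for randomized polynomial-time elicitation, with an expected query complexity governed by the split entropy of the family. For a new domain, the design of an elicitation algorithm is thereby reduced to a membership test and a counting argument.

We have not determined the best possible bound in terms of $|\HH|$ alone. Theorem~\ref{thm:lower} shows that a factor of $\log\log m$ over $\log|\HH|$ can be necessary, and it is open whether this factor is always sufficient. It is also open whether Theorem~\ref{thm:main} can be derandomized. Finally, we would like to know whether Theorem~\ref{thm:certificate} remains true when the recognition algorithm for complete profiles returns only a yes or no answer.

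\end{document}
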